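\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\tb}{\mathsf{tb}}
\newcommand{\vars}{\mathcal{V}ar}
\newcommand{\ras}{\to^{*}}

\title{Conditional Confluence from a Confluent and Terminating\\
Sequential Unraveling: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sequential unraveling turns a deterministic conditional term rewrite
system into an unconditional one. Gmeiner proved that a right-stable
deterministic system is confluent whenever this unraveling is confluent and
terminating.

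This paper gives a short, self-contained proof. Its core is one invariant of
innermost rewriting, checked for a single step by structural induction. The
proof covers all deterministic systems, right-stable or not, and termination
can be weakened to weak innermost normalization. An example shows that
confluence and weak normalization of the unraveling do not suffice, even for
right-stable systems. This answers a question of Gmeiner.
\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

Confluence is harder to establish for conditional term rewrite systems (CTRSs)
than for unconditional ones (TRSs), since the applicability of a rule depends
on the rewrite relation itself. Unravelings \cite{Mar96,Ohl99a} avoid this
recursion by evaluating conditions inside auxiliary terms. The price is that
the resulting TRS may have derivations without a conditional counterpart, that
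is, the transformation may be unsound. For this reason the confluence criterion
of \cite{GNG13} assumes weak left-linearity, which excludes such derivations.

Gmeiner \cite{Gme17} showed that termination can take the place of linearity: a
right-stable deterministic CTRS $\R$ is confluent if its sequential unraveling
$\U(\R)$ is confluent and terminating. His idea is that normal forms can be
reached by innermost derivations, and that these are sound. Nearly all of the
work lies in the second claim. There, an innermost derivation is permuted into
an \emph{almost U-eager} one. Auxiliary terms are then traced back to the steps
that created them, the evaluations of the conditions are extracted, and the
substitutions met on the way are merged with the help of right-stability.

\subsection{Overview and Outline}

The proof below keeps Gmeiner's idea and replaces the analysis of derivations.
An auxiliary term already displays a rule, the bindings of its variables and
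the current state of one condition. One can therefore state, as a property of
the term alone, that the conditions have been evaluated correctly so far.
Innermost steps preserve this property. No derivation has to be reordered or
traced back, and there are no substitutions to merge.

Sections~\ref{sec:prelim} and~\ref{sec:unravel} fix notation and define the
transformation. Section~\ref{sec:sound} contains the invariant and
Section~\ref{sec:conf} the confluence theorem. The whole proof consists of
Lemmas~\ref{lm:complete} and~\ref{lm:step} and the few lines under
Theorems~\ref{tm:sound} and~\ref{tm:conf}. It uses no result from the
literature. The two examples are not part of it; they show that termination
cannot simply be dropped, which was left open in \cite{Gme17}.

\section{Preliminaries}\label{sec:prelim}

Terms, contexts and substitutions are as in \cite{BN98,Ohl02}. A rewrite step
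is \emph{innermost} if all proper subterms of the contracted redex are normal
forms. A TRS is \emph{weakly normalizing} if every term has a derivation to a
normal form, and \emph{weakly innermost normalizing} if every term has an
innermost such derivation. Terminating TRSs have both properties, because every
reducible term admits an innermost step.

A \emph{deterministic CTRS} (DCTRS) $\R$ over a signature $\F$ is a set of rules
\[
  \alpha:\quad l \to r \Leftarrow s_1 \ras t_1, \ldots, s_k \ras t_k
  \qquad (k \ge 0)
\]
where $l$ is not a variable and, with $X_i = \vars(l, t_1, \ldots, t_{i-1})$,
we have $\vars(s_i) \subseteq X_i$ for $1 \le i \le k$ and
$\vars(r) \subseteq X_{k+1}$. The letters $l, r, k, s_i, t_i, X_i$ always refer
to the rule $\alpha$ under consideration.

The relation $\to_\R$ on terms over $\F$ is the union of the increasing
sequence of relations $\to_{\R_n}$, where $\to_{\R_0}$ is empty and
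$C[l\theta] \to_{\R_{n+1}} C[r\theta]$ if
$s_j\theta \ras_{\R_n} t_j\theta$ for $1 \le j \le k$. In particular,
$l\theta \to_\R r\theta$ if $s_j\theta \ras_\R t_j\theta$ for $1 \le j \le k$.

A DCTRS is \emph{right-stable} if each $t_i$ shares no variable with $X_i$ and
is either a linear constructor term or a ground term that stays irreducible
when all conditions are deleted from the rules. This property is not assumed in
any lemma or theorem below.

\section{Unravelings}\label{sec:unravel}

Let $\vec X_i$ list the variables of $X_i$ in a fixed order, without
repetitions.

\begin{definition}[sequential unraveling \cite{Ohl99a}]
For each rule $\alpha$ of a DCTRS $\R$ take fresh symbols
$U^\alpha_1, \ldots, U^\alpha_k$ and put
\[
  \lambda_0 = l, \qquad
  \rho_{i-1} = U^\alpha_i(s_i, \vec X_i), \quad
  \lambda_i = U^\alpha_i(t_i, \vec X_i) \quad (1 \le i \le k), \qquad
  \rho_k = r .
\]
The TRS $\U(\R)$ consists of the rules $\lambda_i \to \rho_i$
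($0 \le i \le k$) for all $\alpha \in \R$.
\end{definition}

This is the transformation $\U_{seq}$ of \cite{Gme17}. Note that
$\vars(\lambda_i) = X_{i+1}$. Terms over $\F$ are called \emph{original}, and
terms with a fresh symbol at the root are called \emph{U-terms}. Every U-term
can be written as $U^\alpha_i(w, \vec X_i\sigma)$, and it determines $\sigma$ on
$X_i \supseteq \vars(l)$. It can thus be read as an unfinished attempt to
rewrite $l\sigma$.

\begin{definition}[back-translation \cite{GGS10}]
The map $\tb$ from terms of $\U(\R)$ to original terms is given by
\begin{align*}
  \tb(x) &= x && \text{for variables } x,\\
  \tb(f(u_1, \ldots, u_n)) &= f(\tb(u_1), \ldots, \tb(u_n))
     && \text{for } f \in \F,\\
  \tb(U^\alpha_i(w, \vec X_i\sigma)) &= l\hat\sigma,
\end{align*}
where $\hat\sigma$ denotes the substitution $x \mapsto \tb(x\sigma)$.
\end{definition}

By the first two equations, $\tb(t) = t$ and $\tb(t\sigma) = t\hat\sigma$ for
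every original term $t$.

\section{Completeness and Innermost Soundness}\label{sec:sound}

Unrestricted rewriting in $\U(\R)$ is unsound, since the first argument of a
U-term and its variable bindings can be rewritten independently. The following
system is a variant of Marchiori's counterexample \cite{Mar96} in the form
given in \cite{GGS10}.

\begin{example}[unsoundness]\label{ex:unsound}
Let $A = h(f(a), f(b))$ and let $\Q$ consist of
\begin{gather*}
  a \to c, \quad a \to d, \quad b \to c, \quad b \to d, \quad
  c \to e, \quad d \to e, \quad p(c) \to \top,\\
  h(x,x) \to g(x,x,f(e)), \qquad g(p(d),x,x) \to \top,\\
  f(x) \to p(x) \Leftarrow p(x) \ras \top .
\end{gather*}
The last rule is unraveled into $f(x) \to U(p(x),x)$ and $U(\top,x) \to p(x)$.
In $\U(\Q)$, both $f(a)$ and $f(b)$ reduce to $z = U(p(c),d)$. Moreover $z$
reduces to $p(d)$, and both $z$ and $f(e)$ reduce to $z' = U(p(e),e)$. Hence
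\[
  A \ras h(z,z) \to g(z,z,f(e)) \ras g(p(d),z',z') \to \top .
\]

In $\Q$, however, $A$ does not reduce to $\top$. Neither $p(d)$ nor $p(e)$
reduces to $\top$, so $f(e)$ is a normal form and the only proper reduct of
$f(d)$ is $f(e)$. A derivation from $A$ to $\top$ must apply the rules for $h$
and $g$ at the root, so it needs a common reduct of $f(a)$ and $f(b)$ that
reduces to both $f(e)$ and $p(d)$. To reach $f(e)$, this reduct must be $f(y)$
with $y \in \{c,d,e\}$. To reach $p(d)$, it must have $y = d$. But $f(d)$ does
not reduce to $p(d)$.
\end{example}

The opposite direction always holds, by the standard argument of \cite{Mar96}.

\begin{lemma}[completeness]\label{lm:complete}
If $\R$ is a DCTRS, then ${\to_\R} \subseteq {\ras_{\U(\R)}}$.
\end{lemma}

\begin{proof}
We show ${\to_{\R_n}} \subseteq {\ras_{\U(\R)}}$ by induction on $n$, the case
$n = 0$ being trivial. For a step $C[l\theta] \to_{\R_{n+1}} C[r\theta]$ the
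induction hypothesis gives $s_j\theta \ras_{\U(\R)} t_j\theta$ for all $j$.
So $\U(\R)$ has the derivation
\[
  l\theta = \lambda_0\theta \to \rho_0\theta \ras \lambda_1\theta
  \to \rho_1\theta \ras \cdots \ras \lambda_k\theta \to \rho_k\theta = r\theta,
\]
which can be placed in the context $C$.
\end{proof}

The invariant says that the bindings in a U-term are fully evaluated and that
the progress it records is possible in $\R$.

\begin{definition}[valid terms]\label{df:valid}
A U-term $U^\alpha_i(w, \vec X_i\sigma)$ is \emph{justified} if
\begin{enumerate}
  \item[(a)] $x\sigma$ is a normal form of $\U(\R)$ for all $x \in X_i$,
  \item[(b)] $s_j\hat\sigma \ras_\R t_j\hat\sigma$ for $1 \le j < i$, and
  \item[(c)] $s_i\hat\sigma \ras_\R \tb(w)$.
\end{enumerate}
A term is \emph{valid} if every U-term in it, including possibly the term
itself, is justified.
\end{definition}

By determinism, (a)--(c) involve $\sigma$ only on $X_i$, so they are properties
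of the U-term. Subterms of valid terms are valid. So are original terms and
their instances by valid terms, since every U-term in such an instance lies
within one of the substituted terms.

\begin{lemma}[invariance]\label{lm:step}
Let $\R$ be a DCTRS and $u \to v$ an innermost step of $\U(\R)$. If $u$ is
valid, then $v$ is valid and $\tb(u) \ras_\R \tb(v)$.
\end{lemma}

\begin{proof}
By structural induction on $u$.

\emph{The step is at the root.} Then $u = \lambda_i\sigma$ and
$v = \rho_i\sigma$ for some rule $\alpha$ and some $0 \le i \le k$, and
$\tb(u) = l\hat\sigma$. For $x \in X_{i+1}$ the term $x\sigma$ is a proper
subterm of $u$, hence valid and a normal form. Furthermore
\begin{equation}\label{eq:conds}
  s_j\hat\sigma \ras_\R t_j\hat\sigma \qquad (1 \le j \le i).
\end{equation}
This is vacuous for $i = 0$, and otherwise it is (b) and (c) for
$u = U^\alpha_i(t_i\sigma, \vec X_i\sigma)$.
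\begin{itemize}
\item If $i = k$, then $v = r\sigma$ is valid. By \eqref{eq:conds} all
  conditions of $\alpha$ hold, so
  $\tb(u) = l\hat\sigma \to_\R r\hat\sigma = \tb(v)$.
\item If $i < k$, then $v = U^\alpha_{i+1}(s_{i+1}\sigma, \vec X_{i+1}\sigma)$
  has valid arguments and $\tb(v) = l\hat\sigma = \tb(u)$. It is justified: (a)
  was noted above, (b) is \eqref{eq:conds}, and (c) holds because
  $\tb(s_{i+1}\sigma) = s_{i+1}\hat\sigma$.
\end{itemize}

\emph{The step rewrites an argument $w$ of $u$ to $w'$.} By the induction
hypothesis, $w'$ is valid and $\tb(w) \ras_\R \tb(w')$. If the root of $u$ is in
$\F$, both claims follow at once. If $u$ is a U-term, then $w$ is its first
argument by (a). So $\tb(v) = \tb(u)$, properties (a) and (b) are unaffected,
and (c) for $v$ follows from $s_i\hat\sigma \ras_\R \tb(w) \ras_\R \tb(w')$.
\end{proof}

\begin{theorem}[innermost soundness]\label{tm:sound}
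Let $\R$ be a DCTRS. If $u \ras v$ is an innermost derivation of $\U(\R)$ and
$u$ is original, then $u \ras_\R \tb(v)$.
\end{theorem}

\begin{proof}
The term $u$ is valid and $\tb(u) = u$. Apply Lemma~\ref{lm:step} to each step
in turn.
\end{proof}

\section{Confluence of Deterministic Conditional Systems}\label{sec:conf}

The main theorem of \cite{Gme17} is the case of the next theorem in which $\R$
is right-stable and $\U(\R)$ is terminating.

\begin{theorem}[confluence]\label{tm:conf}
Let $\R$ be a DCTRS. If $\U(\R)$ is confluent and terminating, or just confluent
and weakly innermost normalizing, then $\R$ is confluent.
\end{theorem}

\begin{proof}
Let $u \ras_\R v_1$ and $u \ras_\R v_2$. Choose innermost derivations of
$\U(\R)$ from $v_1$ and $v_2$ to normal forms $w_1$ and $w_2$. By
Lemma~\ref{lm:complete} both are normal forms of $u$ in $\U(\R)$, so
$w_1 = w_2$ by confluence. By Theorem~\ref{tm:sound}, $v_1$ and $v_2$ both
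reduce in $\R$ to $\tb(w_1)$.
\end{proof}

Gmeiner asks whether confluence of $\U(\R)$ alone implies confluence of a
right-stable DCTRS $\R$. It does not, even if $\U(\R)$ is weakly normalizing.
The idea is to add rules that make everything joinable, and to guard them by a
condition that only the unraveled system can satisfy.

\begin{example}[weak normalization does not suffice]\label{ex:wn}
Take $\Q$ and $A$ from Example~\ref{ex:unsound}, and let $\F$ be the set of
function symbols in $\Q$. Let $\R$ be $\Q$ together with the rules
\[
  \varphi(x_1, \ldots, x_n) \to \top \Leftarrow A \ras \top
  \qquad (\varphi \in \F \setminus \{\top\} \text{ of arity } n \ge 0).
\]
Every condition has the irreducible constant $\top$ on its right, so $\R$ is a
right-stable DCTRS.

\emph{$\R$ is not confluent.} If ${\to_{\R_m}} \subseteq {\to_\Q}$, then $A$
does not reduce to $\top$ in $\R_m$. The added rules then contribute nothing to
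$\R_{m+1}$, and ${\to_{\R_{m+1}}} \subseteq {\to_\Q}$. By induction,
${\to_\R} = {\to_\Q}$. So $p(c)$ has the two normal forms $\top$ and $p(e)$.

\emph{$\U(\R)$ is confluent and weakly normalizing.} In $\U(\R)$ we have
$A \ras \top$, so the unraveled added rules reduce every term with root in $\F$
to $\top$. A U-term with first argument $\top$ rewrites in one step to a term
with root in $\F$, so it reduces to $\top$ as well. Define $N(x) = x$ for
variables, $N(u) = \top$ if the root of $u$ is in $\F$, and, for each fresh
symbol $W$,
\[
  N(W(u_1, \ldots, u_n)) =
  \begin{cases}
    \top & \text{if } N(u_1) = \top,\\
    W(N(u_1), \ldots, N(u_n)) & \text{otherwise.}
  \end{cases}
\]
Structural induction gives $u \ras N(u)$. The term $N(u)$ is a normal form,
because it contains no symbol of $\F$ other than $\top$, and $\top$ is never the
first argument of a fresh symbol in it.

Each side of a rule of $\U(\R)$ either has its root in $\F$ or is a U-term whose
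first argument does. So $N$ maps all instances of both sides to $\top$. The
value of $N$ on a term depends only on its root and on the values on its
arguments. Therefore $u \to v$ implies $N(u) = N(v)$, and every reduct of $u$
reduces to the normal form $N(u)$.
\end{example}

\section{Conclusion}

\subsection{Summary}

A DCTRS is confluent if its sequential unraveling is confluent and weakly
innermost normalizing (Theorem~\ref{tm:conf}). The reason is local: an innermost
step leads from a valid term to a valid term, and it back-translates to a
derivation of the conditional system (Lemma~\ref{lm:step}). Right-stability
plays no role, whereas the word ``innermost'' cannot be omitted
(Example~\ref{ex:wn}).

\subsection{Related Work and Perspectives}

The closest work is \cite{Gme17}, from which the passage from innermost
soundness to confluence is taken. Lemma~\ref{lm:step} replaces the extraction
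lemma imported there from \cite{GGS12}, the monotonicity lemma for $\tb$, the
two lemmas on the soundness of almost U-eager derivations, and the permutation
lemma. The map $\tb$ comes from \cite{GGS10} and has precursors in
\cite{Mar96,Ohl02}.

No priority is claimed for the statement of Theorem~\ref{tm:sound}. Besides
\cite{Gme17}, Ohlebusch \cite{Ohl99b,Ohl02} already relates innermost
derivations of $\U(\R)$ to derivations of $\R$, in proving that quasi-reductive
DCTRSs have innermost terminating unravelings. Schernhammer and Gramlich
\cite{SG10} prove soundness when rewriting inside a U-term is confined to its
first argument, a restriction that goes back to \cite{DLMMU04}. Innermost
derivations from original terms obey this restriction by (a), and the insight
that frozen bindings give soundness belongs to these works. Quoting them would
move the difficulty elsewhere. The contribution here is to discharge it by the
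one-step argument of Lemma~\ref{lm:step}.

A second route, pointed out in \cite{Gme17}, goes through the theorem of
Avenhaus and Lor\'ia-S\'aenz \cite{AL94} that a quasi-reductive, strongly
deterministic CTRS with joinable conditional critical pairs is confluent; see
\cite{SS16} for a formalized proof. That theorem is proved by well-founded
induction, with a case analysis of overlaps and an inner induction over the
conditions. To apply it, one must also derive quasi-reductivity and transfer the
joinability of critical pairs from $\U(\R)$ to $\R$. The present proof needs
neither critical pairs nor a termination order.

Finally, $\tb$ is defined only because every U-term retains all variables of
$l$. For the optimized unraveling, which discards some of them, the confluence
theorem fails \cite{Gme17}. It would be interesting to know whether the
structure-preserving transformations discussed there admit a similar invariant.

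\end{document}
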